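\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb}
\usepackage{bm}

\newtheorem{hyp}{\bf Assumption}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}

\title{Stability proofs for MPC with increasing weighting profiles when the stage cost is not a control-Lyapunov function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note concerns Model Predictive Control (MPC) with steeply increasing weights and no terminal constraint. Alamir showed that it is stabilizing at the $0$-reachability horizon $T$ of a compact set of initial states if the stage cost is a local control-Lyapunov function. That requirement is removed here for $C^1$ plants with controllable linearization, under two regularity conditions on the equilibrium input: every positive definite quadratic state cost is stabilizing at the horizon $T+\nu_c-1$, where $\nu_c$ is the controllability index. For $T\ge3$ and under two rank conditions, the horizons that work for all such plants with a given linearization and cost, and arbitrary compact input sets, are determined exactly. The horizon $T$ itself suffices for linear-quadratic problems with polyhedral constraints if the initial set is a neighborhood of the origin. With periodically varying weights, it also suffices for nonlinear plants under a local linear bound on the cost of reaching the origin.
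\end{abstract}

\end{frontmatter}

\section{Introduction}
The classical way to make a receding-horizon controller stabilizing is to constrain the last predicted state. One may force it to the target \cite{Keerthi1988}, or into an invariant set on which the terminal penalty is a control-Lyapunov function (CLF) \cite{Mayne2000}. A heavy terminal penalty can replace the constraint \cite{Limon2006}, but the CLF still has to be designed.

A second family of results relies on long horizons. The length needed is expressed through constants that compare the optimal cost with the stage cost \cite{Grune2010}. It can be reduced by an approximate CLF \cite{Kohler2023}, or by appending the cost of a known local controller \cite{Kohler2021}. Recently, Perez et al.\ \cite{Perez2026} put a large constant weight on an optimized tail, which must be long enough for unweighted MPC to be locally stabilizing. All these lengths depend on the stage cost and on the size of the transients.

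A third option is to let the weights grow along the horizon. Exponential weights were used for linear systems in \cite{Yoon1993}, and together with a terminal constraint for time-optimal control in \cite{Verschueren2017}. The closest work is that of Alamir \cite{Alamir2018}. He proved that the weights $(i/N)^m$ are stabilizing for large $m$ as soon as the horizon $N$ allows the origin to be reached. His proof, however, needs the stage cost itself to be a local CLF. This already fails for an Euler-discretized pendulum with a diagonal quadratic cost (Remark \ref{rem:ex}).

The present note shows that the same controller works without this assumption. Let $T$ be a number of steps in which the origin can be reached from a compact set of initial states.
\begin{enumerate}
\item Under a local condition on paths of $\nu$ steps, all sufficiently steep profiles are stabilizing for $N\ge T+\nu-1$ (Proposition \ref{prop:main}). The case $\nu=1$ contains the result of \cite{Alamir2018}.
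\item Let the plant be $C^1$, and let the zero input be interior and the only one that keeps the origin at rest. If the linearization is controllable, $\nu$ can be taken equal to its controllability index for {\em every} positive definite quadratic state cost. For $T\ge3$ and under two rank conditions, an exact test gives the horizons that work for all such plants, with any compact input set, that share a linearization and a cost (Proposition \ref{prop:exact}). In particular, the CLF assumption cannot simply be deleted when $N=T$.
\item The horizon $N=T$ is nevertheless sufficient in two cases. One is that of linear plants with polyhedral constraints, a quadratic cost and an initial set containing the origin in its interior (Proposition \ref{prop:lin}). The other is that of nonlinear plants whose cost of reaching the origin is locally linearly bounded, if $m$ is varied periodically (Proposition \ref{prop:per}).
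\end{enumerate}

The main idea is the following. Instead of appending one input to the shifted optimal path, one also corrects its last $\nu-1$ inputs, by an amount proportional to the terminal state. The transient so created may be large relative to that state, but it falls on stages whose weights are negligible compared with the last one. Replanning a tail is a familiar device \cite{Grune2010,Kordabad2026}. What matters here is the proportionality, which moves all the constants from the horizon into the steepness of the weights.

Section \ref{sec:pb} describes the controller and Section \ref{sec:ass} lists the assumptions. The results are stated and proved in Section \ref{sec:main}.

\section{Problem statement} \label{sec:pb}
The plant is
\begin{equation}
x_{k+1}=f(x_k,u_k),\qquad f(0,0)=0, \label{syst}
\end{equation}
with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^{n_u}$. Inputs are confined to a compact set $\mathbb U\ni0$, and states to a closed set $\mathbb X$ having $0$ in its interior. The choice $\mathbb X=\mathbb R^n$ is allowed. An {\em admissible path} of $t$ steps from $y_0$ is a sequence $(y_0,\dots,y_t)$ with $y_{i+1}\in f(y_i,\mathbb U)\cap\mathbb X$ for $0\le i<t$.

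Fix $N\ge2$. A {\em profile} is a sequence $0<w_1\le\dots\le w_N=1$, and we put $w_0:=0$. Its steepness is measured by
\begin{equation}
\theta:=\max_{1\le i<N}w_i/w_{i+1},
\end{equation}
so that $w_i\le\theta w_j$ whenever $i<j$. The {\em power profile} of \cite{Alamir2018}, here with a real exponent $m\ge0$, is
\begin{equation}
w_i=(i/N)^m,\qquad \theta=c^m,\qquad c:=1-1/N. \label{power}
\end{equation}
Given a stage cost $\ell$, the controller solves
\begin{equation}
\mathcal P(x):\quad J^*(x):=\min\ \sum_{i=1}^N w_i\,\ell(y_i) \label{ocp}
\end{equation}
over the admissible paths of $N$ steps from $y_0=x$. We set $J^*(x)=\infty$ if there is none. Otherwise the minimum is attained, since $f$ and $\ell$ will be continuous. An optimal path is written $(x,x_1^*,\dots,x_N^*)$, and the closed loop is
\begin{equation}
x_{k+1}=x_1^*(x_k). \label{cl}
\end{equation}
All statements hold for any choice among the minimizers.

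A profile {\em stabilizes} a set $D$ if the origin is Lyapunov stable for (\ref{cl}) and if, from every $x_0$ in $D$ or near the origin, the problems $\mathcal P(x_k)$ remain feasible and $x_k\to0$. The question is for which $N$ this is true of all profiles with small $\theta$.

\subsection{Notation}
We write $B_\ell(\rho):=\{x:\ell(x)\le\rho\}$ and $\ell_j^*:=\ell(x_j^*)$. When $\ell(x)=x^\top Qx$ with $Q\succ0$, norms, distances and orthogonality in the state space refer to $Q$, so that $\ell(x)=|x|^2$. For a pair of matrices $(A,B)$, let $\mathcal R_\nu$ be the range of $[B,AB,\dots,A^{\nu-1}B]$, with $\mathcal R_0:=\{0\}$, and let
\begin{equation}
\sigma_\nu:=\max_{|y|=1}\ \dist(Ay,\mathcal R_\nu)^2. \label{sigma}
\end{equation}
This sequence is nonincreasing. If $(A,B)$ is controllable, its controllability index $\nu_c\le n$ is the least $\nu$ with $\mathcal R_\nu=\mathbb R^n$, and $\sigma_{\nu_c}=0$.

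\section{Statement of the required assumptions} \label{sec:ass}
The reachability condition of \cite{Alamir2018} is kept throughout.
\begin{hyp}\label{A1}
The maps $f$ and $\ell$ are continuous, $\ell(0)=0$, and $\inf_{|x|\ge r}\ell(x)>0$ for all $r>0$. An integer $T\in\{2,\dots,N\}$ and a nonempty compact set $\mathbb X_T$ are given such that every $x\in\mathbb X_T$ has an admissible path of $T$ steps ending at $0$.
\end{hyp}
By compactness, there is $\eta>0$ such that $\sum_{i=1}^{T-1}\ell(y_i)\le\eta$ on all these paths.

The next assumption replaces the CLF condition. For an integer $\nu\ge1$ and $\sigma\ge0$, the {\em extension property} $\mathsf E(\nu,\sigma)$ means that there are $\bar\rho>0$ and $L\ge1$ as follows. For every admissible path $(y_0,\dots,y_{\nu-1})$ contained in $B_\ell(\bar\rho)$, there is an admissible path $(z_0,\dots,z_\nu)$ with $z_0=y_0$ and
\begin{align}
\ell(z_i)&\le L\bigl(\ell(y_i)+\ell(y_{\nu-1})\bigr),\quad 1\le i<\nu, \label{E1}\\
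\ell(z_\nu)&\le\sigma\,\ell(y_{\nu-1}). \label{E2}
\end{align}
\begin{hyp}\label{A2}
For some $\nu\ge1$, one of the following holds:
\begin{itemize}
\item[(a)] $\mathsf E(\nu,\sigma)$ for some $\sigma<1$;
\item[(b)] $\mathsf E(\nu,\sigma)$ for every $\sigma>1$, and $\mathsf E(\nu+1,\sigma')$ for some $\sigma'<1$.
\end{itemize}
\end{hyp}
In (b), the constants $\bar\rho$ and $L$ may depend on $\sigma$. The assumption used in \cite{Alamir2018} is that every $x\in B_\ell(\bar\rho)$ has an admissible input with $\ell(f(x,u))\le(1-\gamma)\ell(x)$, where $\gamma>0$. This is (a) with $\nu=1$.

In the following setting, the extension property can be read off the linearization (Lemma \ref{lem3}).
\begin{hyp}\label{A3}
The cost is $\ell(x)=x^\top Qx$ with $Q\succ0$. The map $f$ is $C^1$ near $(0,0)$, with Jacobians $A$ and $B$ at that point. The input $0$ is interior to $\mathbb U$, and $f(0,u)\ne0$ for $u\in\mathbb U\setminus\{0\}$.
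\end{hyp}
The last condition holds, for instance, if $f$ is affine in $u$ and $B$ has full column rank. See also Remark \ref{rem:input}.

\section{Main results} \label{sec:main}
\subsection{Stability for general plants}
The first lemma refines \cite[Lemma 1]{Alamir2018}: the whole tail of an optimal path is small, and not only its end. As in \cite{Limon2006}, we work on a sublevel set of $J^*$, so that $\mathbb X_T$ need not be invariant.
\begin{lem}\label{lem1}
Under Assumption \ref{A1}, the set $\Omega:=\{x:J^*(x)\le\eta w_{T-1}\}$ contains $\mathbb X_T$, and
\begin{equation}
\ell_j^*\le\eta\theta\qquad\mbox{for } x\in\Omega,\ T\le j\le N. \label{tail}
\end{equation}
If moreover, for some $\lambda\in[0,1)$,
\begin{equation}
J^*(x_1^*)\le\lambda J^*(x)\qquad\mbox{for all } x\in\Omega, \label{decr}
\end{equation}
then the profile stabilizes $\mathbb X_T$.
\end{lem}
{\sc Proof.} Continue the path of Assumption \ref{A1} with the zero input. Its cost is at most $\eta w_{T-1}$, so $\mathbb X_T\subset\Omega$. For $x\in\Omega$ and $j\ge T$ we have $w_j\ell_j^*\le\eta w_{T-1}\le\eta\theta w_j$, which is (\ref{tail}).

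For small $x$, the zero input gives an admissible path whose cost tends to $0$ with $x$. Hence $J^*(x)\to0$ as $x\to0$, and $\Omega$ is a neighborhood of the origin. Under (\ref{decr}), $\Omega$ is invariant and
\begin{equation}
\ell(x_{k+1})\le J^*(x_k)/w_1\le\lambda^kJ^*(x_0)/w_1 \label{rate}
\end{equation}
for $x_0\in\Omega$. This gives feasibility, Lyapunov stability and convergence. $\hfill\Box$

\begin{lem}\label{lem2}
Let $\mathsf E(\nu,\sigma)$ hold with $\nu\le N$ and constants $\bar\rho,L$. If an optimal path from $x$ satisfies $\ell_j^*\le\bar\rho$ for $N-\nu+1\le j\le N$, then
\begin{equation}
J^*(x_1^*)\le\nu L\theta\,J^*(x)+\sigma\ell_N^*. \label{onestep}
\end{equation}
\end{lem}
{\sc Proof.} Put $r:=N-\nu+1$ and apply $\mathsf E(\nu,\sigma)$ to $(x_r^*,\dots,x_N^*)$. Then $(x_1^*,\dots,x_r^*,z_1,\dots,z_\nu)$ is an admissible path of $N$ steps from $x_1^*$. By (\ref{E1}) and (\ref{E2}), its cost is at most
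\begin{equation*}
\sum_{j=2}^{r}w_{j-1}\ell_j^*+L\sum_{j=r+1}^{N}w_{j-1}(\ell_j^*+\ell_N^*)+\sigma\ell_N^*.
\end{equation*}
Since $w_{j-1}\le\theta w_j\le\theta$ and $L\ge1$, this is at most
\begin{equation*}
L\theta J^*(x)+(\nu-1)L\theta\ell_N^*+\sigma\ell_N^*.
\end{equation*}
It remains to use $\ell_N^*\le J^*(x)$ in the second term. $\hfill\Box$

\begin{prop}\label{prop:main}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $N\ge T+\nu-1$. Then there is $\theta_0>0$ such that every profile with $\theta<\theta_0$ satisfies (\ref{decr}) for some $\lambda<1$ and stabilizes $\mathbb X_T$. In case (a), one can take
\begin{equation}
\theta_0=\min\Bigl\{\frac{\bar\rho}{\eta},\ \frac{1-\sigma}{\nu L}\Bigr\},\qquad \lambda=\sigma+\nu L\theta. \label{explicit}
\end{equation}
For the power profile, $m>N\ln(1/\theta_0)$ is sufficient.
\end{prop}
{\sc Proof.} By Lemma \ref{lem1}, it is enough to prove (\ref{decr}). Let $x\in\Omega$.

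In case (a), we have $N-\nu+1\ge T$ and $\eta\theta\le\bar\rho$. By (\ref{tail}), Lemma \ref{lem2} applies. Since $\ell_N^*\le J^*(x)$, it gives (\ref{decr}) with the value of $\lambda$ in (\ref{explicit}).

In case (b), let $\bar\rho',L'$ be constants for $\mathsf E(\nu+1,\sigma')$. Reducing $\bar\rho'$ if necessary, assume $\bar\rho'<\eta$. Choose $\sigma>1$ such that $\sigma'':=\sigma(1-\bar\rho'/\eta)<1$, and let $\bar\rho,L$ be constants for $\mathsf E(\nu,\sigma)$. Suppose that $\eta\theta\le\min\{\bar\rho,\bar\rho'\}$.

If $\ell_{T-1}^*\le\bar\rho'$, then Lemma \ref{lem2} applies with $\nu+1$, because $N-\nu\ge T-1\ge1$. Thus
\begin{equation*}
J^*(x_1^*)\le\bigl(\sigma'+(\nu+1)L'\theta\bigr)J^*(x).
\end{equation*}
If $\ell_{T-1}^*>\bar\rho'$, then the definition of $\Omega$ gives
\begin{equation*}
\ell_N^*\le J^*(x)-w_{T-1}\bar\rho'\le(1-\bar\rho'/\eta)J^*(x),
\end{equation*}
and Lemma \ref{lem2} with $\nu$ yields
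\begin{equation*}
J^*(x_1^*)\le(\sigma''+\nu L\theta)J^*(x).
\end{equation*}
Both factors are below $1$ for small $\theta$. The last claim follows from $c^m\le e^{-m/N}$. $\hfill\Box$

\subsection{The exact horizon for a given linearization}
\begin{lem}\label{lem3}
Under Assumptions \ref{A1} and \ref{A3}, $\mathsf E(\nu,\sigma)$ holds for all $\nu\ge1$ and $\sigma>\sigma_\nu$. If $\mathcal R_\nu=\mathbb R^n$, then $\mathsf E(\nu,0)$ holds.
\end{lem}
{\sc Proof.} Let $\Phi_i(y,\bm v)$ be the state reached from $y$ after $i\le\nu$ steps under $\bm v\in\mathbb R^{\nu n_u}$. The matrix $G:=\partial_{\bm v}\Phi_\nu(0,0)$ has range $\mathcal R_\nu$. Choose $H$ such that $GH$ is the orthogonal projector $\Pi$ onto $\mathcal R_\nu$.

Fix $\varepsilon\in(0,1)$. There are $\delta,C>0$ such that, for $|y|,|\bm v|,|\bm v'|\le\delta$, the corresponding paths are admissible and
\begin{align*}
&|f(y,0)-Ay|\le\varepsilon|y|,\\
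&|\Phi_i(y,\bm v')-\Phi_i(y,\bm v)|\le C|\bm v'-\bm v|,\\
&|\Phi_\nu(y,\bm v')-\Phi_\nu(y,\bm v)-G(\bm v'-\bm v)|\le\varepsilon|\bm v'-\bm v|.
\end{align*}
Take an admissible path $(y_0,\dots,y_{\nu-1})$ in $B_\ell(\bar\rho)$, with $\bar\rho\le\delta^2$. Let $\bm v$ consist of inputs generating it, followed by $0$, and put
\begin{equation*}
e:=\Phi_\nu(y_0,\bm v)=f(y_{\nu-1},0).
\end{equation*}
Then $|e|\le(\|A\|+1)|y_{\nu-1}|$. As $\bar\rho\to0$, $\bm v$ tends to $0$ uniformly over all such paths. Otherwise, compactness of $\mathbb U$ would give $u\in\mathbb U\setminus\{0\}$ with $f(0,u)=0$. We can therefore fix $\bar\rho$ such that $|\bm v|+2\|H\||e|\le\delta$ always holds.

Let $\bm v':=\bm v-He$ and $z_i:=\Phi_i(y_0,\bm v')$. For $i<\nu$ we have $|z_i|\le|y_i|+C\|H\||e|$, which gives (\ref{E1}). Moreover,
\begin{align*}
|z_\nu|&\le|(I-\Pi)e|+\varepsilon\|H\||e|\\
&\le\bigl(\sqrt{\sigma_\nu}+\varepsilon+\varepsilon\|H\|(\|A\|+1)\bigr)|y_{\nu-1}|.
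\end{align*}
This gives (\ref{E2}) if $\varepsilon$ is small enough.

If $\Pi=I$, take $\varepsilon\|H\|\le1/2$ and repeat the correction. The norm of the end point is at least halved each time. The inputs thus converge to a limit within $2\|H\||e|$ of $\bm v$, for which $z_\nu=0$ and (\ref{E1}) still holds. $\hfill\Box$

\begin{prop}\label{prop:exact}
Fix $A$, $B$, $Q\succ0$ and $2\le T\le N$. Put $\nu:=N-T+1$ and consider the condition
\begin{equation}
\sigma_\nu\le1\quad\mbox{and}\quad\sigma_{\nu+1}<1. \label{test}
\end{equation}
\begin{itemize}
\item[(i)] Suppose that (\ref{test}) holds. For each plant satisfying Assumptions \ref{A1} and \ref{A3} with these data, all profiles with sufficiently small $\theta$ stabilize $\mathbb X_T$. This is the case, whatever $Q$, if $(A,B)$ is controllable and $N\ge T+\nu_c-1$.
\item[(ii)] Suppose that (\ref{test}) fails, that $T\ge3$, that $B$ has full column rank and that $[A,B]$ has full row rank. Then there are a $C^1$ map $f$, a compact nonconvex set $\mathbb U$ and a set $\mathbb X_T$, satisfying Assumptions \ref{A1} and \ref{A3} with these data and $\mathbb X=\mathbb R^n$, such that for every $m\ge0$ the closed loop with the power profile has a nonzero fixed point in $\mathbb X_T$.
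\end{itemize}
\end{prop}
{\sc Proof.} (i) By Lemma \ref{lem3}, (\ref{test}) implies Assumption \ref{A2}(b), so Proposition \ref{prop:main} applies. If $\nu\ge\nu_c$, then $\sigma_\nu=\sigma_{\nu+1}=0$.

(ii) We build a plant for which it is cheaper to wait one step than to leave at once.

{\em Step 1: linear data.} If $\sigma_\nu>1$ (case I), put $\mu:=\nu$. Otherwise $\sigma_{\nu+1}\ge1$ (case II), and we put $\mu:=\nu+1$. Let $d:=N-\mu$. Then $d=T-1$ in case I and $d=T-2\ge1$ in case II.

Let $\zeta$ be a unit vector attaining $\sigma_\mu$ in (\ref{sigma}). Since $[A,B]$ is onto, we can solve backwards for vectors $\xi_j,v_j$ with
\begin{equation*}
\xi_{\mu-1}=\zeta,\qquad \xi_{j+1}=A\xi_j+Bv_j\quad(0\le j\le\mu-2).
\end{equation*}
Write $\xi:=\xi_0$. Then $A\zeta-A^\mu\xi\in\mathcal R_\mu$, so
\begin{equation*}
\dist(A^\mu\xi,\mathcal R_\mu)^2=\sigma_\mu\ge1.
\end{equation*}
As $A\mathcal R_j\subset\mathcal R_{j+1}$, it follows that $A^j\xi\notin\mathcal R_j$ for all $j\le\mu$. The numbers
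\begin{equation*}
a:=\min_{0\le j\le\mu}\dist(A^j\xi,\mathcal R_j),\qquad b:=2\max_{0\le j<\mu}|\xi_j|
\end{equation*}
are therefore positive. Choose $\beta\in(0,1)$ so small that
\begin{equation}
\mu a^\beta>(\mu-1)b^\beta,\qquad \Bigl(\frac{T-1}{N}\Bigr)^{\beta/2}>c. \label{beta}
\end{equation}

{\em Step 2: the plant.} Let $\mathbb U:=\mathbb U_0\cup\{u^g,u^e\}$, where $\mathbb U_0$ is the closed unit ball and $u^g\ne u^e$ lie outside it. The map
\begin{equation*}
f_0(x,u):=(1+|x|^\beta)Ax+Bu
\end{equation*}
is $C^1$ and has linearization $(A,B)$. Choose $R$ such that the ball $|x|\le R$ contains all paths of $f_0$ of at most $N$ steps, with inputs in $\mathbb U$, that start from a point $s\xi$ with $s\in[0,1]$. On this ball, and for $u\in\mathbb U$, set $f:=f_0$.

For $s\in[0,1]$, define
\begin{equation*}
p_j(s):=(R+2j+1+s)\zeta\quad(0\le j<d),\qquad p_d(s):=s\xi,
\end{equation*}
and let $C:=\sum_{j<d}|p_j(1)|^2$. In case I, choose $K>0$ with $1+C/K<\sigma_\mu$. In case II, put $K:=1$. Take distinct points $q_1,\dots,q_{T-1}$ outside the ball and the segments $p_j([0,1])$, with $|q_{T-1}|^2>C+2K$, and put $q_T:=0$. Prescribe
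\begin{align*}
f(p_0(s),u)&=p_0(s) &&(u\in\mathbb U_0),\\
f(p_0(s),u^g)&=p_1(s),\\
f(p_0(s),u^e)&=q_1,\\
f(p_j(s),u)&=p_{j+1}(s) &&(1\le j<d,\ u\in\mathbb U),\\
f(q_j,u)&=q_{j+1} &&(1\le j<T,\ u\in\mathbb U).
\end{align*}
These rules determine all paths of $N$ steps from $p_0(s)$. The input $u^e$ leads to the origin in $T$ steps.

{\em Step 3: large $m$.} Let $s^2:=Kw_{T-1}$. As $m\to\infty$, we have $s\to0$ and, by (\ref{beta}), $\theta=o(s^\beta)$. We compare the possible first inputs at $p_0(s)$.

A path starting with $u^e$ costs more than $(C+2K)w_{T-1}$.

A path starting with $u^g$ reaches $z_0=s\xi$ at time $d$. It then follows $f_0$ through states $z_1,\dots,z_\mu$. By induction, $z_j\in t_jA^j\xi+\mathcal R_j$, where $t_0=s$ and $t_{j+1}=(1+|z_j|^\beta)t_j$. Hence $|z_j|\ge at_j\ge as$, and the cost $J_g$ of any such path satisfies
\begin{equation}
J_g/s^2\ge|z_\mu|^2/s^2\ge\sigma_\mu\bigl(1+(as)^\beta\bigr)^{2\mu}. \label{Jg}
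\end{equation}

Now apply $0$ first and $u^g$ second. This reaches $y_0=s\xi$ at time $d+1$. Continue with $y_j:=s_j\xi_j$ for $j<\mu$, where $s_0=s$ and $s_{j+1}=(1+|y_j|^\beta)s_j$. These states are generated by the inputs $s_{j+1}v_j$. For small $s$ we have $s_j\le2s$, so these inputs lie in $\mathbb U_0$ and $|y_j|\le bs$. The cost $J_0$ of this path satisfies
\begin{align}
J_0/s^2\le{}&Cw_d/s^2+(\mu-1)b^2\theta\nonumber\\
&+\bigl(1+(bs)^\beta\bigr)^{2\mu-2}. \label{J0}
\end{align}
In both cases, $J_0\le(C+2K)w_{T-1}$ for large $m$. In case I, the right side of (\ref{J0}) tends to $1+C/K<\sigma_\mu$, so $J_0<J_g$ for large $m$. In case II, $w_d/s^2\le\theta$. Then (\ref{Jg}) and (\ref{J0}) give
\begin{align*}
J_0/s^2&\le1+2(\mu-1)b^\beta s^\beta+o(s^\beta),\\
J_g/s^2&\ge1+2\mu a^\beta s^\beta,
\end{align*}
and again $J_0<J_g$ for large $m$, by (\ref{beta}).

Thus there is $m_0$ such that, for $m\ge m_0$, every optimal first input at $p_0(s)$ lies in $\mathbb U_0$. This makes $p_0(s)$ a fixed point of (\ref{cl}).

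{\em Step 4: small $m$.} Take two points $h,h'$, different from all the states used so far, with $|h'|^2>N^{m_0+1}|h|^2$. For $u\in\mathbb U$, prescribe $f(h',u)=0$, $f(h,u^e)=h'$, and $f(h,u)=h$ if $u\ne u^e$. Staying at $h$ costs at most $N|h|^2$. For $m\le m_0$, leaving at the first step costs at least $N^{-m_0}|h'|^2$, which is more. So $h$ is a fixed point for these $m$.

Finally, $f$ has been prescribed on finitely many disjoint compact subsets of $\mathbb R^{n+n_u}$, on each of which it agrees with $f_0$ or with an affine map. Smooth cut-off functions extend it to a $C^1$ map. With $\mathbb X_T:=p_0([0,1])\cup\{h\}$, Assumption \ref{A1} holds. So does Assumption \ref{A3}, because $f(0,u)=Bu$ on $\mathbb U$. $\hfill\Box$

\subsection{Two cases in which $N=T$ is enough}
For $N=T\ge3$, under its rank conditions, Proposition \ref{prop:exact} provides a counterexample whenever $\sigma_1>1$. The next result shows that linear plants with polyhedral constraints behave better. It uses two classical facts.
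\begin{itemize}
\item[(F1)] \cite{Stewart1989,Todd1990} If $Z$ has full column rank, the matrices $(Z^\top DZ)^{-1}Z^\top D$ are bounded uniformly over all positive definite diagonal matrices $D$.
\item[(F2)] \cite{Hoffman1952} For each matrix $P$ there is $H_P$ such that $\dist(z,\{z':Pz'\le r\})\le H_P|(Pz-r)_+|$ for all $z$, and all $r$ for which this set is nonempty.
\end{itemize}

\begin{prop}\label{prop:lin}
Let $f(x,u)=Ax+Bu$, let $\mathbb U$ and $\mathbb X$ be convex polyhedra, and let $\ell(x)=x^\top Qx$ with $Q\succ0$. Suppose that Assumption \ref{A1} holds with $T=N$ and that $\mathbb X_N$ is a neighborhood of the origin. Then there are $\theta_0,\Lambda,C>0$ such that every profile with $\theta<\theta_0$ stabilizes $\mathbb X_N$, with
\begin{equation}
|x_k|\le\Lambda^N\bigl(C\sqrt\theta\bigr)^{\lfloor k/N\rfloor}|x_0|,\qquad x_0\in\mathbb X_N. \label{linrate}
\end{equation}
Moreover, $|x_t|\le C\sqrt\theta\,|x_0|$ whenever $x_0\in\mathbb X_N$ has an admissible path of $t\le N$ steps ending at $0$.
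\end{prop}
{\sc Proof.} Choose coordinates in which $Q=I$.

{\em Step 1: a Lipschitz constant independent of the profile.} Admissibility of $\bm y=(y_1,\dots,y_N)$ from $x$ can be written as $M\bm y\le g+Sx$, since a projection of a polyhedron is a polyhedron. The set $F$ of feasible $x$ is convex. The cost is $\bm y^\top W\bm y$ with $W$ diagonal and positive definite, so the minimizer is unique.

By the optimality conditions and Carath\'eodory's theorem, the multipliers can be supported on a set $I$ of linearly independent active rows. The minimizer is then
\begin{equation*}
\bm y=W^{-1}M_I^\top(M_IW^{-1}M_I^\top)^{-1}(g+Sx)_I,
\end{equation*}
or $0$ if $I$ is empty. For fixed $I$ and $W$, the points $x$ at which this vector is feasible and its multipliers are nonnegative form a closed polyhedron, on which it is the minimizer. These finitely many polyhedra cover $F$. By (F1), with $Z=M_I^\top$ and $D=W^{-1}$, the slopes of the affine pieces are bounded independently of $W$. Since $F$ is convex, $\kappa(x):=x_1^*(x)$ is Lipschitz on $F$ with a constant $\Lambda\ge1$ independent of the profile. Also, $\kappa(0)=0$.

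{\em Step 2: progress in one step.} For $1\le t\le N$, let $\mathcal S_t(x)$ be the set of $(y_1,\dots,y_t)$ that are admissible from $x$ and satisfy $y_t=0$. Let $\mathcal C_t:=\{x:\mathcal S_t(x)\ne\emptyset\}$ and $\mathcal C_0:=\{0\}$. Each $\mathcal C_t$ is a polyhedron with $0\in\mathcal C_t\subset F$.

The inequalities defining $\mathcal S_t(x)$ have a fixed matrix and a right side affine in $x$, and $0\in\mathcal S_t(0)$. By (F2), there is $H$ such that, for $x\in\mathcal C_t$,
\begin{itemize}
\item $\mathcal S_t(x)$ has an element of norm at most $H|x|$;
\item every admissible $(y_1,\dots,y_t)$ from $x$ lies within $H|y_t|$ of $\mathcal S_t(x)$.
\end{itemize}
The first property gives $J^*(x)\le w_{t-1}H^2|x|^2$, hence $|x_t^*|\le H\sqrt\theta|x|$. The first state of an element of $\mathcal S_t(x)$ lies in $\mathcal C_{t-1}$. The second property therefore gives $\dist(\kappa(x),\mathcal C_{t-1})\le H^2\sqrt\theta|x|$.

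For arbitrary $x\in F$, apply this bound to the projection of $x$ onto $\mathcal C_t$, whose norm is at most $|x|$. With Step 1, we obtain
\begin{equation}
\dist(\kappa(x),\mathcal C_{t-1})\le\Lambda\dist(x,\mathcal C_t)+H^2\sqrt\theta\,|x|. \label{layer}
\end{equation}

{\em Step 3: iteration.} Choose $\varepsilon>0$ such that $|y|^2\le\varepsilon$ implies $Ay\in\mathbb X$. If $J^*(x_k)\le\varepsilon$, shifting the optimal path and appending the zero input shows that
\begin{equation*}
J^*(x_{k+1})\le(1+\|A\|^2)J^*(x_k).
\end{equation*}
On $\mathbb X_N$ we have $J^*\le\eta\theta$. So, for small $\theta$ and all $x_0\in\mathbb X_N$, the states $x_0,\dots,x_N$ lie in $F$ and satisfy $|x_k|\le\Lambda^k|x_0|$. If also $x_0\in\mathcal C_t$, then $t$ applications of (\ref{layer}) give
\begin{equation*}
|x_t|\le t\Lambda^{t-1}H^2\sqrt\theta\,|x_0|\le C\sqrt\theta\,|x_0|,
\end{equation*}
where $C:=N\Lambda^{N-1}H^2$. In particular, this holds for $t=N$. For small $\theta$ we have $C\sqrt\theta<1$ and $x_N\in\mathbb X_N$, because $\mathbb X_N$ is a bounded neighborhood of $0$. Repeating the argument gives (\ref{linrate}). $\hfill\Box$

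For nonlinear plants, the obstruction of Proposition \ref{prop:exact} can be avoided by varying the exponent in time. Periodic variation has been used before for the horizon length \cite{Kogel2013}. Here the horizon stays fixed.

\begin{prop}\label{prop:per}
Let Assumption \ref{A1} hold with $T=N$. Suppose that, for some $\bar\rho,L>0$, every $x\in B_\ell(\bar\rho)$ has an admissible path with
\begin{equation}
y_N=0,\qquad \sum_{i=1}^{N}\ell(y_i)\le L\,\ell(x). \label{linbound}
\end{equation}
Put $p:=1+\lceil N\ln(N\ln N)\rceil$, and use at time $k$ the power profile with exponent
\begin{equation}
m_k:=m\,c^{\,k\bmod p}.
\end{equation}
For every sufficiently large $m$ there is $C_m$ such that, from all $x_0\in D:=\mathbb X_N\cup B_\ell(\bar\rho)$, the problems remain feasible and
\begin{equation}
\ell(x_k)\le C_m\,2^{-\lfloor k/p\rfloor}\ell(x_0). \label{perrate}
\end{equation}
\end{prop}
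{\sc Proof.} Write $J_m^*$ for the optimal cost with exponent $m$. Let $L':=\max\{L,\eta/\bar\rho\}$. Using (\ref{linbound}) on $B_\ell(\bar\rho)$ and Lemma \ref{lem1} on the rest of $D$, we get
\begin{equation}
J_m^*(x_0)\le L'c^m\ell(x_0),\qquad x_0\in D. \label{start}
\end{equation}
By concavity, $t^c\le ct+1-c\le t+1/N$ for $t\ge0$. Hence, for every exponent $m'\ge0$,
\begin{equation*}
\Bigl(\frac{j-1}{N}\Bigr)^{cm'}\le\Bigl(\frac jN\Bigr)^{m'},\qquad 2\le j\le N.
\end{equation*}
Suppose that $J_{m'}^*(x)\le\bar\rho$, so that $x_N^*\in B_\ell(\bar\rho)$. Shift the optimal path and append the first step of the path (\ref{linbound}) from $x_N^*$. The last inequality then gives
\begin{equation}
J_{cm'}^*(x_1^*)\le J_{m'}^*(x)+L\ell_N^*\le(1+L)J_{m'}^*(x). \label{relax}
\end{equation}
Let $\bar\ell\ge\bar\rho$ be an upper bound for $\ell$ on $D$, and take $m$ so large that $(1+L)^pL'c^m\bar\ell\le\bar\rho$. By induction, (\ref{start}) and (\ref{relax}) give, for $0\le k<p$,
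\begin{equation*}
J_{m_k}^*(x_k)\le(1+L)^kL'c^m\ell(x_0)\le\bar\rho.
\end{equation*}
Since the first weight is $N^{-m_k}$, it follows that
\begin{equation}
\ell(x_{k+1})\le(1+L)^kL'\bigl(c\,N^{c^k}\bigr)^m\ell(x_0). \label{within}
\end{equation}
The choice of $p$ ensures $c^{p-1}\le e^{-(p-1)/N}\le1/(N\ln N)$. Therefore $c\,N^{c^{p-1}}\le c\,e^{1/N}<1$. For large $m$, (\ref{within}) with $k=p-1$ thus yields
\begin{equation*}
\ell(x_p)\le\min\{1/2,\ \bar\rho/\bar\ell\}\,\ell(x_0).
\end{equation*}
In particular $x_p\in D$, and the argument can be repeated on each period. Together with (\ref{within}), this proves (\ref{perrate}). $\hfill\Box$

By the implicit function theorem, (\ref{linbound}) holds if $f$ is $C^1$ near $(0,0)$, $\mathcal R_N=\mathbb R^n$, $0$ is interior to $\mathbb U$ and $\ell$ is positive definite quadratic.

\begin{rem}[Two examples]\label{rem:ex}
Let $x=(\phi,\omega)$ and $\tau>0$, and let $\mathbb U$ be a compact interval with $0$ in its interior. For the pendulum
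\begin{equation*}
\phi^+=\phi+\tau\omega,\qquad \omega^+=\omega+\tau(\sin\phi+u),
\end{equation*}
no diagonal quadratic cost can decrease in one step from $(\phi,0)$, so \cite{Alamir2018} does not apply. Since $\nu_c=2$, Proposition \ref{prop:exact} gives stability at $N=T+1$ for every $Q\succ0$ and all large $m$.

With uniform weights, the controllability index does not bound the locally stabilizing horizon. Take $\phi^+=(1+\tau)\phi+\tau\omega$, $\omega^+=u$ and $Q=I$, so that again $\nu_c=2$. For fixed $N$ and $m=0$, the feedback near the origin is $u=k_1\phi+k_2\omega$. Its gains are continuous in $\tau$ and vanish at $\tau=0$. The closed-loop characteristic polynomial takes the value $-\tau(1+k_1-k_2)$ at $1$, so it has a root above $1$ for small $\tau$. The tail length required in \cite{Perez2026} is therefore unbounded as $\tau\to0$. By Proposition \ref{prop:lin}, steep weights are locally stabilizing with $N=2$ for each $\tau$.
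\end{rem}

\begin{rem}[Settling time]
Let $\mathsf E(\nu,0)$ hold in Proposition \ref{prop:main}, and take $w_i=\theta^{N-i}$. Then (\ref{rate}) and (\ref{explicit}) give
\begin{equation*}
\ell(x_k)\le\eta\,(\nu L)^{k-1}\theta^{\,k-T+1},\qquad k\ge1,\ x_0\in\mathbb X_T.
\end{equation*}
In particular, $\ell(x_T)=O(\theta)$: the closed loop is close to the origin after $T$ steps, although the horizon may be longer.
\end{rem}

\begin{rem}[Penalizing the input]\label{rem:input}
A stage cost $x_i^\top Qx_i+u_{i-1}^\top Ru_{i-1}$ with $Q,R\succ0$ is covered by the extended plant $(x,v)^+=(f(x,u),u)$. The last condition of Assumption \ref{A3} is then automatic, and the origin is reached from $\mathbb X_T\times\mathbb U$ in $T+1$ steps. If $(A,B)$ is controllable, the extended linearization reaches every vector $(Ax,0)$ in $\nu_c+1$ steps, so its number $\sigma_{\nu_c+1}$ vanishes. Under Assumption \ref{A1} and the other conditions of Assumption \ref{A3}, $N\ge T+\nu_c+1$ is therefore sufficient for all such $Q$ and $R$.
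\end{rem}

\section{Conclusion}
Steeply increasing weights do not need a control-Lyapunov stage cost in order to be stabilizing. Under Assumptions \ref{A1} and \ref{A3}, and with a controllable linearization, it is enough to lengthen the reachability horizon by $\nu_c-1$ steps. The choice of the quadratic cost then affects only how steep the weights must be. Under the hypotheses of Proposition \ref{prop:exact}(ii), the test (\ref{test}) is exact for the class of plants sharing a linearization. The counterexample uses a nonconvex input set, and the necessity of (\ref{test}) for nonlinear plants with convex input sets is not settled here.

\end{document}
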